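# Deterministic Planning with Many Conditional Lexicographic Objectives Is UEOPL-Hard, Even with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Lexicographic MDP (LMDP), the priority order of the objectives depends on the state. Stationary solutions are hard to compute, and we ask whether memory makes planning tractable when the number of objectives is part of the input. We prove that finding a deterministic history-dependent policy that keeps each state's top objective within its slack is hard for the class UEOPL. This holds with deterministic transitions, two actions, discount factor 1/2, and slack written in binary. If the full lexicographic action filter is enforced, hardness extends to randomized actions and inverse-polynomial slack, with a polynomial effective horizon. Conversely, suppose that slack is positive but need not be spent, and that the effective horizon is polynomial. Then a deterministic controller of polynomial size always exists, and finding one is in CLS. The same two bounds apply to pure subgame-perfect equilibria of many-player turn-based discounted games, computed with exponentially small error.

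## 1 Introduction

The relative importance of an agent's objectives often changes with its circumstances. A vehicle may put travel time first while its driver is alert, and safety first once the driver tires. Wray, Zilberstein, and Mouaddib (2015) modeled such problems as LMDPs, which assign an ordering of the objectives to each region of the state space and a slack to each objective. They proposed Lexicographic Value Iteration (LVI) and analyzed its convergence under an assumption on the regions. They also observed that the regions behave like players in a game. The model is meant to add expressive power at little computational cost. This paper examines that cost for arbitrary regions.

The connection to games explains the difficulty with *stationary* policies. A turn-based discounted game may have no deterministic stationary equilibrium (Zinkevich, Greenwald, and Littman 2005), and finding a randomized one is PPAD-hard (Daskalakis, Golowich, and Zhang 2023; Jin, Muthukumar, and Sidford 2023; Hansen and Nie 2025).

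Memory is the natural remedy, since pure history-dependent subgame-perfect equilibria always exist (Fudenberg and Levine 1983). Truncated backward induction efficiently gives an approximate Nash equilibrium, but guarantees nothing after the truncation point (Jin, Muthukumar, and Sidford 2023). Iterating over sets of values covers every history (Abreu, Pearce, and Stacchetti 1990), but recent running-time bounds are polynomial in the inverse accuracy rather than in its logarithm (Gan and Majumdar 2025).

Other lower bounds concern optimizing over solutions or verifying their properties (Pineda, Wray, and Zilberstein 2015; Brice, Raskin, and van den Bogaard 2023). We know of no earlier hardness result for finding an *arbitrary* pure subgame-perfect equilibrium of a turn-based game with a fixed discount factor. The zero-sum case supplies none, because it is solvable in polynomial time (Hansen, Miltersen, and Zwick 2013).

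Our main contribution is such a result. With many objectives and binary slack, deterministic planning is UEOPL-hard however much memory is allowed (Proposition 4). Under cryptographic assumptions, even the opening moves of a solution cannot be computed efficiently. We also prove an upper bound of CLS for the same problem, when slack is positive and the effective horizon is polynomial (Proposition 7). That problem is therefore not PPAD-hard unless PPAD ⊆ PLS.

Several ingredients are borrowed. Storing checkpoints along a line goes back to Bennett (1989), and was used for search problems by Bitansky, Paneth, and Rosen (2015) and Fearnley et al. (2020). Our gates use off-path challenges in the spirit of Moore and Repullo (1988), together with standard dual-rail logic. Our controllers use the punishment paths of Abreu (1988) and payoff thresholds like those of Flesch et al. (2010).

Section 2 defines the planning problem. Section 3 proves the two bounds and transfers them to games. Section 4 lists what remains open.

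## 2 Problem Definition

**Definition 1.** An **LMDP** consists of:

- a set $S$ of $n$ states with initial state $s_0$, finite action sets $A(s)$, and transition probabilities $T(s,a,s')$;
- rewards $R_1,\dots,R_k$ with values in $[0,1]$, and a discount factor $\gamma\in[0,1)$;
- slacks $\delta_1,\dots,\delta_k>0$;
- a partition of $S$ into regions, each with a strict ordering of the objectives.

All numbers are rational and written in binary. The *effective horizon* is $D=1/(1-\gamma)$, and the per-step slack is $\eta_i=(1-\gamma)\delta_i$.

A *policy* assigns a distribution over actions to every history of states and actions, including histories that it would not itself produce. Let $Q_i(h,a)$ be the expected discounted reward for objective $i$ from taking $a$ after history $h$ and then following the policy. At a history ending in $s$, we index the objectives by their rank in the region of $s$.

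A *controller* is a finite representation of a deterministic policy. Each node carries a state and an action, and has a successor node for every available action and next state.

**Definition 2.** Let $A_1(h)=A(s)$ and

$$A_{i+1}(h)=\Big\{a\in A_i(h):\max_{b\in A_i(h)}Q_i(h,b)-Q_i(h,a)\le\eta_i\Big\}.$$

A policy **obeys the filter** if, at every $h$, it uses only actions in $A_{k+1}(h)$. It is **consistent** if, at every $h$, each action $a$ that it uses satisfies the following for all actions $b$ and ranks $i$:

$$Q_j(h,b)\ge Q_j(h,a)\text{ for all }j<i\quad\Longrightarrow\quad Q_i(h,b)\le Q_i(h,a)+\eta_i.\tag{1}$$

The filter is the one used by LVI. LVI applies it to its own value estimates, whereas we apply it to the values that the policy delivers. Obeying the filter implies consistency, because the premise of (1) places $b$ in $A_i(h)$. Consistency is weaker in that it permits slack to be spent without requiring it.

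### Total Search Problems

PLS and PPAD contain the search problems solved by local improvement and by path following, respectively. Their intersection is CLS (Fearnley et al. 2023). The subclass UEOPL contains P-matrix linear complementarity and simple stochastic games (Fearnley et al. 2020). We reduce from the following problem.

**Definition 3.** A **verifiable line** consists of a string $x_0\in\{0,1\}^p$ and circuits $\mathrm{next}(x,t)$ and $\mathrm{valid}(x,t)$, where $0\le t<2^L$. We require $\mathrm{valid}(x_0,0)$, and that $\mathrm{valid}(x,t)$ implies $\mathrm{valid}(\mathrm{next}(x,t),t+1)$ for $t<2^L-1$. A solution is either a *terminus*, which is a string valid at time $2^L-1$, or a *collision*, which is two distinct strings valid at the same time.

Two known problems reduce to this one.

**UniqueForwardEOPL+1** is UEOPL-hard (Fearnley et al. 2020). Its input is a successor circuit $F$ and a potential $U$ with values in $\{0,\dots,2^L-1\}$. A vertex is a string with $F(x)\ne x$, and $0^p$ is a vertex of potential 0. A vertex is an *end* if $F(x)$ is not a vertex or $U(F(x))\ne U(x)+1$. The task is to find an end, or two distinct vertices of equal potential. Call a vertex valid at $t$ if $U(x)=t$, or if it is an end with $U(x)\le t$. Let next fix the ends and apply $F$ elsewhere. A terminus is then an end, and a collision contains an end or two vertices of equal potential.

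**Sink-of-Verifiable-Line** asks for the string at a given position along a line, with a verifier promised to accept exactly the correct string at each position. Freezing the line at the target position gives a verifiable line without collisions. Assuming subexponentially secure indistinguishability obfuscation and one-way functions, this problem has no polynomial-time algorithm (Bitansky, Paneth, and Rosen 2015).

## 3 Theoretical Analysis

We begin by encoding a verifiable line in an LMDP. We then construct small controllers for arbitrary LMDPs, and finally restate both results for games.

### Hardness with Unlimited Memory

Values propagate backward in time, so one stretch of play can compute a function of the following stretch. The obstacle is that a policy with memory can attach unrelated futures to different actions, and so justify incorrect computations. We cannot prevent this. Instead, the play carries a counter, and we protect the computation on those plays whose counter is smallest. We then show that the smallest counter must be at its maximum.

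Fix a verifiable line.

**Rounds and gates.** Play consists of *rounds* of $P$ steps, and $s_0$ starts a round. A round visits $G$ *gates*, grouped into blocks $1,\dots,L$ in that order, and then idles. Each gate takes two steps and outputs a bit:

- At its *chooser* state the actions are **fire** and **ask**. Firing outputs 1 after an idle step.
- Asking leads to its *guard* state, where **object** outputs 1 and **accept** outputs 0.

The first gate with an objection in a round, if any, is the *mark* of that round.

**Registers.** Block $i$ starts with *register gates* $(i,j,r)$ for $1\le j\le p$ and $r\in\{0,1\}$. Register $i$ is *full* if, for every $j$, exactly one of $(i,j,0)$ and $(i,j,1)$ outputs 1. Its *flag* $f_i$ is 1 if it is full and 0 otherwise. Bit $j$ of its *content* is the conjunction of $f_i$ and the output of $(i,j,1)$. The outputs of all register gates form the round's *configuration*.

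**Channels.** Block $i$ has two NAND circuits, called channels. Each reads a configuration and computes a *candidate* string and the time

$$t=2^{L-i}+\sum_{l<i}2^{L-l}f_l.\tag{2}$$

- The *keep* channel is enabled when $f_i=1$. Its inputs are the flags and contents of registers $1,\dots,i$. Its candidate is the content of register $i$.
- The *carry* channel is enabled when $f_i=0$ and $f_{i+1}=\dots=f_L=1$. Its inputs are all flags and contents. Its candidate is $\mathrm{next}(x,t-1)$, where $x$ is the content of the last full register, or $x_0$ if there is none.

Output wire $y_{j,r}$ of a channel equals 1 exactly when the candidate is valid at $t$ and has $j$th bit $r$.

**Conditions.** Each gate has a Boolean *condition*. It refers to outputs of later gates in the same block, and to the configuration $z$ of the *next* round. Write $E$ for the statement that $z$ enables the channel in question. Block $i$ lists its gates in this order:

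1. The register gates. The condition of $(i,j,r)$ is that at least one of the two request gates for $(j,r)$ outputs 1.
2. A *request gate* for each channel and each $(j,r)$, with condition $E\wedge\neg y_{j,r}^0$.
3. Two *rail gates* $w^0,w^1$ for each wire $w$ of each channel, in reverse topological order. For an input wire, $w^r$ has condition $E\wedge[w(z)=r]$. For $w=\mathrm{NAND}(u,v)$, gate $w^0$ has condition $u^1\wedge v^1$ and gate $w^1$ has condition $u^0\vee v^0$.

Treat gate outputs and flags as variables. Each condition is then a conjunction of literals and at most one two-literal clause. Let $a$ count the true literals in the clause, with $a=1$ if there is no clause. Let $b$ count the false literals outside it. For gate $g$, put $\alpha_g=2a-1-4b$. This is an affine function of the variables. Its value is an odd integer, positive exactly when the condition holds.

**Scores.** An action at a gate $g$ of block $i$, together with the subsequent play, receives a *score*

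$$(f_1,\dots,f_{i-1},\ \text{signal},\ \text{tie}),$$

where the flags are those of the next round.

- The chooser's signal is 0 after fire, $+1$ after ask and accept, and $-1$ after ask and object.
- The guard's signal includes the constant term of $-\alpha_g$ if it accepts. It includes the variable terms of $-\alpha_g$ unless $g$ is the mark of the round. Thus, *if no earlier objection occurred in the round*, the signal is $-\alpha_g$ after accept and 0 after object.
- The tie entry is 1 for fire and object, and 0 for ask and accept.

A deterministic policy is *greedy* if, at every chooser or guard history, it takes the action with the lexicographically larger score, each action being followed by the policy. Proposition 4 will turn scores into rewards.

Fix a greedy policy. The *play* of a history is its continuation under the policy. A round *occurs* if the policy plays it from some history that ends at the start of a round.

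Let $f^*$ be the lexicographically least flag vector of an occurring round. Let $Z_i$ be the set of occurring configurations whose first $i-1$ flags agree with $f^*$. A history that ends at a gate boundary is **$i$-good** if its round has had no objection so far and the next configuration of its play lies in $Z_i$.

On good histories a true condition forces output 1, and output 1 needs a good witness.

**Proposition 1.** Let $h$ be an $i$-good history ending at the chooser of a gate $g$ in block $i$. The play of $h$ has no objection at $g$. Moreover:

(a) If the condition of $g$ holds on this play, then $g$ outputs 1.

(b) If $g$ outputs 1, then its condition holds on the play of some $i$-good history ending just after $g$.

*Proof.* Let $c=(f_1^*,\dots,f_{i-1}^*)$. The flag part of every score at $g$ is at least $c$, and it equals $c$ on the play of $h$. We omit the tie entry.

Firing scores at least $(c,0)$. An objection on the play of $h$ would give the chooser $(c,-1)$, so there is none.

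Suppose that $g$ outputs 0. The guard accepts with score $(c,-\alpha_g)$, while objecting scores at least $(c,0)$. Hence $\alpha_g\le0$ and the condition fails. This proves (a).

Suppose that $g$ outputs 1. The chooser fires with score $(c,0)$, so asking must score $(c,-1)$. After ask, therefore, the guard objects with score $(c,0)$. Accepting scores no more than this, so its play has flag part $c$ and $\alpha_g\ge0$. Since $\alpha_g$ is odd, the condition holds on that play. The history $h$ followed by ask and accept proves (b). □

An $i$-good history is $l$-good for every $l\le i$. By Proposition 1, a play that is $i$-good before the end of block $i$ stays $i$-good until that block ends. We use this without further comment.

**Proposition 2.** Fix a channel of block $i$, and an $i$-good history that ends before the channel's rail gates. Suppose that the next configuration $z$ of its play enables the channel. On this play, for every wire $w$:

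(a) The correct rail $w^{w(z)}$ outputs 1.

(b) If all configurations in $Z_i$ that enable the channel give it the same inputs, then the incorrect rail $w^{1-w(z)}$ outputs 0.

*Proof.* For (a), use induction from the input wires. The condition of each correct rail holds, so Proposition 1(a) applies.

For (b), we show by induction from the inputs that the incorrect rail outputs 0 on the play of *every* $i$-good history ending before it. Otherwise, by Proposition 1(b), its condition holds on the play of some $i$-good history ending just after it. For an input wire, this gives an enabling configuration in $Z_i$ with a different input, contrary to the hypothesis. For a NAND wire, it requires an incorrect rail of an argument to output 1, contrary to the induction hypothesis. □

These two facts determine the least counter value.

**Proposition 3.** Either the candidates of occurring configurations contain a collision, at times given by (2), or every occurring round has a terminus in register $L$.

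*Proof.* Assume there is no such collision. Let $t_i$ be the time (2) for block $i$ and flags $f^*$. Among the candidates that block $i$ computes from $Z_i$, at most one string is valid at $t_i$. Call it $v_i$ if it exists. We prove the following by induction on $i$, the case $i=0$ being trivial.

> $(\mathrm{I}_i)$ If an occurring round agrees with $f^*$ on the first $i$ flags, then so does the next round of its play. Each of its full registers $l\le i$ has content $v_l$.

Assume $(\mathrm{I}_{i-1})$, and consider a round with configuration in $Z_i$. Its starting history is $i$-good.

*Step 1: if its gate $(i,j,r)$ outputs 1, then $v_i$ exists and has $j$th bit $r$.* Apply Proposition 1(b) to the register gate, and then to a request gate that outputs 1 on the resulting play. This gives an $i$-good history ending before the rails. The next configuration $z$ of its play enables the channel, and $y_{j,r}^0$ outputs 0. By Proposition 2(a), $y_{j,r}(z)=1$. The candidate of $z$ is thus valid at $t_i$ and has $j$th bit $r$.

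Call a channel *unanimous* if some configuration in $Z_i$ enables it, all such configurations give it the same inputs, and their candidate is valid at $t_i$.

*Step 2: if the next configuration enables a unanimous channel, then register $i$ of the present round is full.* Fix $j$, and let $r$ be the $j$th bit of $v_i$. By Proposition 2(b), $y_{j,r}^0$ outputs 0. By Proposition 1(a), the request gate outputs 1, and hence so does $(i,j,r)$. By Step 1, $(i,j,1-r)$ outputs 0.

*Step 3: $(\mathrm{I}_i)$ holds.* By Step 1, register $i$ has content $v_i$ whenever it is full in a configuration of $Z_i$. Earlier registers have fixed contents on $Z_i$: either $v_l$, by $(\mathrm{I}_{i-1})$, or the zero string. Hence the keep channel is unanimous if any configuration in $Z_i$ enables it.

If $f_i^*=0$, Step 2 shows that a round in $Z_i$ with $f_i=0$ cannot be followed by one with $f_i=1$. If $f_i^*=1$, minimality gives $f_i=1$ throughout $Z_i$. This completes the induction.

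Now suppose that $f^*$ has a zero, and let $i$ be its last zero. The configurations in $Z_i$ that enable the carry channel are exactly those with flags $f^*$. By $(\mathrm{I}_L)$ they have identical contents. The content of their last full register, or $x_0$ if there is none, is valid at

$$\sum_l2^{L-l}f_l^*=t_i-1.$$

The carry channel is therefore unanimous. Take a round with flags $f^*$. By $(\mathrm{I}_L)$ the next round also has flags $f^*$, so Step 2 makes register $i$ full. This contradicts $f_i^*=0$.

Hence $f^*$ is all ones, and so is every occurring flag vector. Register $L$ always contains $v_L$, which is valid at $2^L-1$. □

It remains to enforce greediness with discounted rewards. This gives the main result.

**Proposition 4 (Hardness).** Let the numbers of objectives and regions be part of the input. Both of the following problems are UEOPL-hard, even with deterministic transitions and at most two actions per state.

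1. Find a deterministic policy satisfying (1) at rank $i=1$, when $\gamma=1/2$ and slack is written in binary.
2. Find a policy, possibly randomized, that obeys the filter, when $D$ and all $1/\eta_i$ are polynomially bounded.

Precisely, a verifiable line reduces in polynomial time to an LMDP of either kind, all of whose solution policies are deterministic. Any controller for such a policy yields a solution of the line, in time polynomial in the sizes of the line and the controller. If the line has no collisions, the first polynomially many actions of *any* such policy, with finite or infinite memory, reveal the terminus.

*Proof.* A state records the position in the round, the parity of the round, and whether the current gate was asked. It also records the marks of the current and previous rounds, and a constant number of bits for computing the flag of the register being traversed. There are $O(PG^2)$ states.

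A *type* consists of a gate, a role (chooser or guard), and a round parity. Each type is a region, and idle states may be placed in any region. Each entry of a score is a sum of integer *payments* that arise in the round of the decision or the following round. Each payment is determined by the state and action at the step when it arises. In particular, the two stored marks determine whether a term of $-\alpha_g$ is paid. Let $W_0$ be a polynomial bound on the total absolute payments to one entry.

Consider an integer combination of the score entries of one type, whose absolute payments total at most $W$. Define an objective as follows. A payment $v$ that arises $d$ steps after the type's position in the round earns reward $v\gamma^{-d}$. Here $0\le d<2P$.

Because types include parity, all payments belonging to earlier rounds have ended by the time of a decision. The objective's $Q$-value at the decision is thus the expected combination, plus payments belonging to later rounds. If $\gamma^{2P}\le1/(16W)$, the absolute value of these later payments is at most

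$$W\frac{\gamma^{2P}}{1-\gamma^{2P}}\le\frac18.\tag{3}$$

Set every $\eta_i=1/2$.

For problem 1, give each type one objective, ranked first in its region. It reads the score as a number in base $2W_0+1$, which preserves lexicographic order. Here $\log W$ is polynomial, so $\gamma=1/2$ and a polynomial $P\ge2G$ suffice for (3). The two actions have different integer scores, so their $Q$-values differ by at least $3/4$, in the same direction. Condition (1) at rank 1 forces greediness.

For problem 2, give each type one objective per score entry, ranked first in its region in the order of the entries. Take

$$W=W_0,\qquad\gamma=1-\frac1{2G},\qquad P=2G\lceil\ln(16W)\rceil.$$

Then (3) holds, and $\gamma^{-2P}$ is polynomially bounded. Under any policy, the tie objective separates the two actions by at least $3/4$. The filter therefore leaves exactly one action, and a policy that obeys it is deterministic. For a deterministic policy, equal score entries give $Q$-values within $1/4$, while unequal entries give a gap of at least $3/4$. Obeying the filter is thus equivalent to greediness.

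In both cases, map the rewards affinely into $[0,1]$ and scale the slack accordingly. The slack has polynomially many bits in problem 1, and is inverse polynomial in problem 2.

Given a controller, simulate one round from each node that starts a round and is reachable by some history. This lists all occurring configurations, and Proposition 3 supplies a collision or a terminus. If no collisions exist, Proposition 3 applies to the first round from $s_0$. □

Under the cryptographic assumptions of Section 2, it follows that no polynomial-time algorithm can always output even the first $P$ actions of a solution policy.

### Small Controllers

The difficulty does not come from the size of the answer. We show that each state-action pair needs just one short plan to deter it.

Let $\eta=\min\{1,\eta_1,\dots,\eta_k\}$, $\theta=\eta/(4D)$, and $\epsilon=\theta^{k-1}\eta/2$. At each state, give weight $\theta^{i-1}$ to the objective of rank $i$. The weights sum to at most 2. If $b$ violates (1) at rank $i$, its weighted advantage over $a$ exceeds

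$$\theta^{i-1}\eta-\frac{D\theta^i}{1-\theta}\ge\frac23\theta^{i-1}\eta>\epsilon.$$

It therefore suffices to keep every chosen action within $\epsilon$ of the best weighted $Q$-value.

Number the state-action pairs $c=1,\dots,N$, and put $\Delta=5N^3$. Measure weighted values in units of $\epsilon/(\Delta+4)$. They lie in $[0,K)$, where $K=\lfloor2D(\Delta+4)/\epsilon\rfloor+1$. Put $H=\lceil D\ln K\rceil$, so that $\gamma^HK\le1$.

A *rule* selects one action in each state. A *plan* $\sigma^t\tau^\infty$, with $0\le t\le H$, follows rule $\sigma$ for $t$ steps and rule $\tau$ thereafter. For $c=(s,a)$, let $q_c(w)$ be the value of taking $a$ and then following plan $w$, under the weights of $s$. It can be computed exactly in time polynomial in the input size and $H$.

For $m\in\mathbb Z^N$, let $\lambda_s(m)=\max_a m_{s,a}$. A plan is **$m$-feasible** if each of its suffixes, including the whole plan, satisfies

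$$q_{s,\rho(s)}(w')\ge\lambda_s(m)-\Delta\quad\text{for all }s,$$

where $\rho$ is the first rule of the suffix and $w'$ is the remainder. Lowering $m$ preserves feasibility. We write $\wedge$ for the coordinatewise minimum, and $m-1$ for subtraction in every coordinate.

A **certificate** is a vector $m$ together with $m$-feasible plans $w_1,\dots,w_N$ such that $q_c(w_c)\le m_c+4$ for all $c$.

**Proposition 5.** A certificate yields a controller with at most $nN(H+1)$ nodes, each of whose actions is within $\epsilon$ of the best weighted $Q$-value.

*Proof.* A node is a state paired with a suffix of some $w_c$. The controller follows that suffix. If a different action $b$ is taken at $s$, it switches to $w_{(s,b)}$. The prescribed action is worth at least $\lambda_s(m)-\Delta$, and any other is worth at most $\lambda_s(m)+4$. □

We search for certificates with one subroutine. $\mathrm{Probe}(m,\sigma,\tau)$ finds the least $t\le H$ such that $q_c(\sigma^t\tau^\infty)<m_c$ for some $c$. It returns the first such $c$ and that plan. If there is no such $t$, it *passes*.

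**Proposition 6.** Suppose that $m_{s,\sigma(s)}\ge\lambda_s(m)-\Delta$ for all $s$.

(a) If Probe returns $(c,w)$ and $\tau^\infty$ is $d$-feasible, then $w$ is $(d\wedge m)$-feasible.

(b) If Probe passes, then $\sigma^\infty$ is $(m-1)$-feasible. It is $m$-feasible if $m_{s,\sigma(s)}=\lambda_s(m)$ for all $s$.

*Proof.* For (a), minimality of $t$ gives $q_{s,\sigma(s)}(\sigma^j\tau^\infty)\ge m_{s,\sigma(s)}$ for all $j<t$. This covers every suffix other than $\tau^\infty$.

For (b), the plans $\sigma^\infty$ and $\sigma^H\tau^\infty$ agree for $H$ steps, so their values differ by at most $\gamma^HK\le1$. Thus $q_c(\sigma^\infty)\ge m_c-1$ for all $c$, and both claims follow. □

**Proposition 7 (Upper bound).** Every LMDP with positive slack has a consistent deterministic controller with

$$O\big(nND\,(k\log(4D/\eta)+\log N)\big)$$

nodes. When $D$ is polynomially bounded, finding one is in CLS.

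*Proof.* By Proposition 5, it suffices to find a certificate. We do so in two ways.

**Existence and membership in PPAD.** Number the actions at each state from 1. For $j=1,\dots,N^2$, let $\sigma_j^m(s)$ maximize $m_{s,a}+5ja$, with ties going to the smaller action. Each of these rules satisfies the hypothesis of Proposition 6.

If $\|m-m'\|_\infty\le1$, then $\sigma_j^m=\sigma_j^{m'}$ for some $j$. Indeed, the comparison of actions $a\ne b$ at $s$ can change only if $|m_{s,a}-m_{s,b}+5j(a-b)|\le2$. This holds for at most one $j$, and there are fewer than $N^2$ such comparisons.

Label each integer point of the simplex $\{m\ge0:\sum_c m_c\le NK\}$ as follows. Let $\tau$ be the first rule $\sigma_j^m$ whose stationary plan is $(m-2)$-feasible, or $\sigma_1^m$ if there is none. Run $\mathrm{Probe}(m,\sigma_j^m,\tau)$ for every $j$. The label is 0 if all calls pass, and otherwise the first returned $c$.

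Label $c$ cannot occur when $m_c=0$, because values are nonnegative. Label 0 cannot occur when $\sum_c m_c=NK$, because some $m_c\ge K$ then exceeds every value. This is a Sperner labeling.

Use the Kuhn triangulation in partial-sum coordinates, in which vertices of a cell differ by at most 1 in each $m_c$. By Sperner's lemma, some cell has all $N+1$ labels. Finding such a cell for a polynomial-time labeling is in PPAD, also in variable dimension (Papadimitriou 1994; Etessami and Yannakakis 2010).

Let $m$ be this cell's vertex with label 0, and let $m'$ be its vertex with label $c$. By Proposition 6(b), every $(\sigma_j^m)^\infty$ is $(m-1)$-feasible, and hence $(m'-2)$-feasible. One of these rules is also listed at $m'$, so the plan $\tau^\infty$ selected at $m'$ is $(m'-2)$-feasible.

By Proposition 6(a), the plan $w_c$ returned at $m'$ is $(m'-2)$-feasible, and hence $(m-3)$-feasible. Also $q_c(w_c)<m'_c\le m_c+1$. The vector $m-3$ and these $N$ plans form a certificate.

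**Membership in PLS.** A *record* consists of vectors $d,u\in\{0,\dots,K\}^N$ and $(d\wedge u)$-feasible plans $w_1,\dots,w_N$ with $q_c(w_c)\le u_c+1$. It is *$j$-closed* if $u_c\le d_c$ for all $c\le j$. An $N$-closed record is a certificate with $m=u$.

A *search state* consists of a rule $\tau$ and records $C_j=(d^j,u^j,w^j)$ for $0\le j\le N$, where records other than $C_0$ may be absent. We require that:

- $\tau^\infty$ is $d^0$-feasible;
- each present $C_j$ with $j\ge1$ is $(j-1)$-closed;
- $u^j\le d^l$ whenever $j>l$ and both records are present.

These requirements can be checked in polynomial time. Initially, only $C_0$ is present. It has $d^0=0$, $u^0=(K,\dots,K)$, and every plan equal to $\tau^\infty$ for an arbitrary $\tau$. Algorithm 1 gives the improvement step.

**Algorithm 1** One improvement step

```
1  choose σ(s) to maximize u⁰[s,a], for every s
2  if Probe(u⁰, σ, τ) returns (c, w):
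3      u⁰[c] ← ⌊q_c(w)⌋;  w⁰[c] ← w;  end the step
4  for each present C_j (j ≥ 1) and each c with u⁰[c] < uʲ[c]:
5      uʲ[c] ← u⁰[c];  wʲ[c] ← w⁰[c]
6  j ← least index ≥ 1 such that C_j is absent or not j-closed
7  if there is no such j: output C_N and stop
8  C_j ← C_{j−1};  delete C_1, ..., C_{j−1}
9  τ ← σ;  d⁰ ← u⁰;  u⁰ ← (K, ..., K);  every w⁰[c] ← σ^∞
```

Each line preserves the requirements:

- Line 3 keeps $C_0$ a record, by Proposition 6(a).
- After lines 4–5 we have $u^j\le d^0\wedge u^0$, so the imported plans are feasible for $C_j$. Lowering $u^j$ preserves the other requirements.
- In line 8, $C_{j-1}$ is present and $(j-1)$-closed, by the choice of $j$. Every higher record already has its $u$ below $d^{j-1}$.
- In line 9, $\sigma^\infty$ is feasible for the new $d^0$ by Proposition 6(b). Every present record with positive index has its $u$ below that vector.

Consider the vector

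$$\Big(d_N^N,\ d_{N-1}^{N-1},\ \dots,\ d_1^1,\ NK-\sum_c u_c^0\Big),$$

with entry $-1$ for an absent record. Line 3 increases its last entry and changes no other. Line 8 leaves the entries before $d_j^j$ unchanged and increases that entry. This is clear if $C_j$ was absent. Otherwise $C_j$ was $(j-1)$-closed but not $j$-closed, so

$$d_j^{j-1}\ge u_j^j>d_j^j.$$

Every step therefore outputs a certificate or increases this vector lexicographically. The vector has polynomially many bits, so the problem is in PLS. □

In Proposition 4, problems 1 and 2 use the same gates and scores, and differ in their transition graphs only by idle steps. A consistent controller for problem 1 is greedy. Taking the same round length in both, Proposition 7 thus shows that the hard instances of problem 2 also have solutions of polynomial size.

### Relation to Game Theory

In a turn-based discounted stochastic game, each state belongs to one player, who maximizes his or her own objective. A strategy profile is a *$\delta$-subgame-perfect equilibrium* if no player can gain more than $\delta$ by deviating after any history.

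**Proposition 8.** Consider such games with any number of players, rewards in $[0,1]$, polynomially bounded $D$, and $\delta>0$ written in binary. A pure $\delta$-subgame-perfect equilibrium with a controller of polynomial size always exists. Finding one is in CLS. It is UEOPL-hard even with deterministic transitions, at most two actions per state, and $\gamma=1/2$.

*Proof.* The construction of certificates uses only that the weights at each state are nonnegative and sum to at most 2. Put weight 1 on the owner's objective, and take $\epsilon=(1-\gamma)\delta$. A single deviation then gains at most $\epsilon$. Summing discounted one-step advantages, any deviation gains at most $\sum_t\gamma^t\epsilon=\delta$.

For hardness, take problem 1 of Proposition 4 and make each region a player who maximizes its top objective. Let $\delta$ be the per-step slack of that instance. A pure $\delta$-subgame-perfect equilibrium satisfies (1) at rank 1. □

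## 4 Conclusion

With many objectives, positive binary slack, and a polynomial effective horizon, consistent deterministic planning in LMDPs lies between UEOPL and CLS. Small solutions always exist. An efficient general method for finding them would solve every problem in UEOPL and refute the cryptographic assumptions of Section 2.

Several questions remain. The two bounds do not establish completeness for either class. The reduction needs a growing number of objectives, so it does not cover two-objective domains such as semi-autonomous driving. Our game-theoretic lower bound concerns pure strategies, and none of our lower bounds covers policies that condition on an external random signal. Finally, the upper bound is for consistency, and we have not shown that every LMDP has a small controller that obeys the exact filter.
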